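# Pass@K Policy Gradients by Deletion: A Simpler Proof of Unbiasedness

Claude

*Autonomous unpublished manuscript*

## Abstract

Pass@K Policy Optimization (PKPO), due to Walder and Karkhanis, transforms a batch of $n$ rewards so that the usual policy gradient becomes unbiased for the expected best of $k\le n$ rewards. Earlier derivations of this transformation expand the gradient over all subsets of size $k$. They then count, for each pair of samples, the subsets that contain the first and have the second as their maximum.

We give a proof that omits both steps. The transformed reward of a sample is the amount by which one weighted sum of the sorted rewards changes when that sample is deleted. This is Pascal's rule, and it exhibits PKPO as an ordinary policy gradient with a baseline.

The proof covers all $1\le k\le n$, real rewards and ties. The same identity yields the binary estimator, both variance-reduced estimators and their running times.

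## 1 Introduction

When a model may attempt a problem $k$ times and keep its best answer, the natural training objective is the expected maximum of $k$ rewards. Training usually draws a larger batch of $n$ attempts. The main theorem of Walder and Karkhanis [1, Theorem 4] gives an explicit unbiased gradient estimator that uses the whole batch.

Their estimator has two families of binomial coefficients, one for a sample's own reward and one for the rewards ranked above it. The second family is the first difference of the first. Such differences arise whenever an entry is deleted from a sorted list, because each higher entry moves down one place. Our proof consists of this observation.

**Related Literature.** The original proof [1] starts from an unbiased estimate of the objective and expands its policy gradient over subsets. It discards terms of mean zero and collects the rest by a two-index count. The simplest earlier proof we know is that of Bagirov et al. [2, Section 3.2], which applies the policy gradient to each subset, exchanges the sums and performs the same count. Parmas et al. [3] extend this approach to all order statistics. Related estimators are derived in [4, 5], and for binary rewards in [6].

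Our ingredients are known. The policy gradient with a baseline is due to Williams [7]. The estimate of the objective in Section 3.1 is a multiple of a sample probability-weighted moment [8], and its binary case appears in [9]. Crediting a participant with the effect of its removal is the *difference reward* of Wolpert and Tumer [10]. Mnih and Rezende [11] and Tang et al. [12] use this idea for multi-sample objectives.

Two recent observations come closest to ours. Takashiro et al. [5, Appendix F.5] compare estimators by splitting the subsets according to whether they contain a given sample. Combined with the two-index count, their splitting implies our identity (7). Parmas et al. [3, Section 3.3] use the shift of ranks under deletion to compute a baseline, and obtain the main term from separate counts. Here the shift of ranks produces the main term itself, so the two-index count is never needed.

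**Overview and Contributions.** Section 2 fixes the setting and states the binary case. Section 3 proves the main theorem. The complete argument is Lemma 1, Lemma 2 and the proof of Theorem 2, and it assumes no result of [1]. It compares with the earlier proofs as follows.

| Step | [1] | [2] | Here |
|---|---|---|---|
| Differentiate a product of densities | yes | yes | yes |
| Use that the score has mean zero | yes | no | yes |
| Count subsets with a given maximum | yes | yes | yes |
| Expand the gradient over subsets and exchange sums | yes | yes | no |
| Count subsets with a given maximum and another given member | yes | yes | no |
| Apply Pascal's rule to a deletion | no | no | yes |

The earlier proofs are already elementary, and the gain is that their central combinatorial step becomes one subtraction. That subtraction also replaces the matrix and baseline recursions of [1, Theorems 5–7], as Theorems 3–5 show. Section 5 works through an example.

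**How to Apply this Argument.** Sort the rewards and form the single weight vector $a$ of (2). The three transformations of [1] are then the suffix sum (8), the affine map (10) of that sum, and the prefix sum (12).

## 2 Binary Rewards

Throughout, $1\le k\le n$ and $x_1,\dots,x_n$ are independent draws from a density or mass function $p(x|\theta)$, differentiable in $\theta$ on an open set. The score of draw $t$ is $\psi_t=\nabla_\theta\log p(x_t|\theta)$. The reward $g$ is a real measurable function that does not depend on $\theta$. We set $\binom{m}{l}=0$ unless $0\le l\le m$.

We assume that $g(x_1)$, $\psi_1$ and $g(x_1)\psi_1$ are integrable and that the expectations below may be differentiated under the integral sign. This regularity is implicit in [1], and Appendix A.1 gives a sufficient condition for it.

Suppose first that $g$ takes values in $\{0,1\}$. Then $\mathrm{pass@}k$ denotes the probability that some one of $k$ draws has reward $1$. If $c$ of the $n$ draws have reward $1$, the transformed rewards of [1] are

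$$
r_t=\begin{cases}\dfrac kn & \text{if } g(x_t)=1,\\[2ex] \dfrac kn\left(1-\dbinom{n-1-c}{k-1}\Big/\dbinom{n-1}{k-1}\right)&\text{if } g(x_t)=0.\end{cases}
\tag{1}
$$

We need one standard fact about gradients, valid for any real $g$.

**Lemma 1 (Policy gradient with baselines [7]).** *Let $R$ be a function of the batch, and let $B_t$ be a function of the draws other than $x_t$. Suppose each is bounded in absolute value by a constant times $\sum_u|g(x_u)|$. Then*

$$
\mathbb E\sum_{t=1}^n (R-B_t)\,\psi_t=\nabla_\theta\,\mathbb E R .
$$

*Proof.* The gradient of $\prod_t p(x_t|\theta)$ is that product times $\sum_t\psi_t$, so $\nabla_\theta\mathbb ER=\mathbb E[R\sum_t\psi_t]$. Differentiating $\int p=1$ gives $\mathbb E\psi_t=0$, and hence $\mathbb E[B_t\psi_t]=0$ by independence. ∎

**Theorem 1 ([1, Theorem 2]).** *For binary rewards, $\mathbb E\sum_t r_t\psi_t=\nabla_\theta\,\mathrm{pass@}k$.*

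This is a special case of Theorem 2. Appendix A.2 matches the formulas.

## 3 Continuous Rewards

For real rewards the objective is

$$
\mathrm{max}_g@k=\mathbb E\max\{g(x_1),\dots,g(x_k)\}.
$$

Write $g_1\le\dots\le g_n$ for the sorted rewards, and $i(t)$ for the rank of draw $t$, with ties broken arbitrarily. The draws keep their original labels $t$ and so remain independent.

### 3.1 Estimating the Objective

For a list $y$ of at most $n$ reals, with sorted entries $y_{(1)}\le y_{(2)}\le\cdots$, define

$$
L(y)=\sum_j a_j\,y_{(j)},\qquad a_j=\binom{j-1}{k-1}\Big/\binom nk .
\tag{2}
$$

The weights are the same whatever the length of the list. Let $\rho=\sum_{j=1}^n a_jg_j$ be the value of $L$ on the rewards of the whole batch.

**Lemma 2.** *For every $\theta$, we have $\mathbb E\rho=\mathrm{max}_g@k$.*

*Proof.* In a sorted list, $\binom{j-1}{k-1}$ sets of $k$ positions end at position $j$. So for any list $y$,

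$$
\sum_j\binom{j-1}{k-1}y_{(j)}=\sum_{|I|=k}\ \max_{u\in I}y_u .
\tag{3}
$$

For $y=(g(x_1),\dots,g(x_n))$, each of the $\binom nk$ terms on the right has mean $\mathrm{max}_g@k$. ∎

### 3.2 Estimating the Gradient

The transformed reward that [1] assigns to rank $i$ is

$$
s_i=\frac1{\binom nk}\left[\binom{i-1}{k-1}g_i+\sum_{j=i+1}^n\binom{j-2}{k-2}g_j\right].
\tag{4}
$$

Our convention for binomial coefficients absorbs the case distinctions made there. The gradient estimator is

$$
\widehat\nabla=\sum_{t=1}^n s_{i(t)}\,\psi_t .
\tag{5}
$$

**Theorem 2 (Main theorem, [1, Theorem 4]).** *For all $1\le k\le n$,*

$$
\mathbb E\,\widehat\nabla=\nabla_\theta\,\mathrm{max}_g@k .
\tag{6}
$$

*Proof.* Let $\rho_{-t}$ be the value of $L$ on the rewards of all draws except $x_t$, and put $i=i(t)$. Deleting $x_t$ removes the term $a_ig_i$ and moves each reward of rank $j>i$ down to rank $j-1$. Therefore

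$$
\rho-\rho_{-t}=a_ig_i+\sum_{j>i}(a_j-a_{j-1})\,g_j=s_i,
\tag{7}
$$

by Pascal's rule $\binom{j-1}{k-1}-\binom{j-2}{k-1}=\binom{j-2}{k-2}$. Since $\rho_{-t}$ does not involve $x_t$, Lemmas 1 and 2 give

$$
\mathbb E\,\widehat\nabla=\mathbb E\sum_t(\rho-\rho_{-t})\,\psi_t=\nabla_\theta\,\mathbb E\rho=\nabla_\theta\,\mathrm{max}_g@k. \qquad ∎
$$

The left side of (7) does not depend on how ties are broken, so neither does the estimator. The cases $k=1$ and $k=n$ need no separate treatment.

**Theorem 3 ([1, Theorem 5]).** *With $g_{n+1}=0$,*

$$
s_i=\sum_{j=i}^n a_j\,(g_j-g_{j+1}).
\tag{8}
$$

*After sorting, $O(n)$ arithmetic operations give all the $s_i$. In particular, the total cost is $O(k+n\log n)$.*

*Proof.* Each $g_j$ has the same coefficient in (8) as in (7). The weights satisfy

$$
a_n=\frac kn,\qquad (j-1)\,a_{j-1}=(j-k)\,a_j\quad(2\le j\le n),
\tag{9}
$$

so one pass from $j=n$ down to $1$ computes both the weights and the sums. ∎

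## 4 Variance Reduction

Walder and Karkhanis subtract one of two further baselines from $s_{i(t)}$. Each is a function of the draws other than $x_t$, so it can be added to $B_t=\rho_{-t}$ in Lemma 1. The proof of Theorem 2 therefore shows that both resulting estimators are unbiased. It remains to compute them.

### 4.1 The Leave-One-Out Baseline

Let $k<n$. Delete the sample of rank $i$ and transform the remaining rewards by (4), with $n-1$ in place of $n$. Subtracting the average of these values from $s_i$ defines $s_i^{(\mathrm{loo})}$.

**Theorem 4 (cf. [1, Theorem 6]).** *We have*

$$
s_i^{(\mathrm{loo})}=s_i-\frac{kn}{(n-1)(n-k)}\,(\rho-s_i),
\tag{10}
$$

*so all these values cost $O(n)$ operations after sorting.*

*Proof.* Sum (7) over $i$, with $a_0=0$. The coefficient of $g_j$ is $a_j+(j-1)(a_j-a_{j-1})$. This equals $ka_j$, by (9) when $j\ge2$, and because $a_1=0$ unless $k=1$ when $j=1$. Hence $\sum_i s_i=k\rho$.

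Apply this identity to the batch without $x_t$, where $i=i(t)$. Its transformed rewards sum to

$$
k\,\frac{\binom nk}{\binom{n-1}k}\,\rho_{-t}=\frac{kn}{n-k}\,(\rho-s_i).
$$

Dividing by $n-1$ gives the baseline in (10). ∎

### 4.2 The Baseline of Order $k-1$

Let $k\ge2$. The transformation used in the language model experiments of [1] is

$$
s_i^{(\mathrm{loo}-1)}=\frac1{\binom nk}\sum_{|I|=k,\ i\in I}\Big(\max_{j\in I}g_j-\max_{j\in I\setminus\{i\}}g_j\Big).
\tag{11}
$$

**Theorem 5 (cf. [1, Theorem 7]).** *The value (11) is $s_i$ minus a function of the other samples, and*

$$
s_i^{(\mathrm{loo}-1)}=\sum_{j=2}^i a_j\,(g_j-g_{j-1}).
\tag{12}
$$

*All these values therefore cost $O(n)$ operations after sorting.*

*Proof.* Let $i=i(t)$, and let $y$ list the rewards of the draws other than $x_t$. By (3), the first maxima in (11) contribute $\rho-\rho_{-t}=s_i$. By (3) with $k-1$ in place of $k$, and Pascal's rule, the subtracted maxima contribute

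$$
\sum_{j=1}^{n-1}(a_{j+1}-a_j)\,y_{(j)}=\sum_{j<i}(a_{j+1}-a_j)\,g_j+\sum_{j>i}(a_j-a_{j-1})\,g_j .
$$

The left side depends only on $y$. Subtracting the right side from (7) leaves $a_ig_i-\sum_{j<i}(a_{j+1}-a_j)g_j$, which equals (12) because $a_1=0$. ∎

## 5 Toy Example

Take $n=4$, $k=2$ and rewards $(1,2,4,7)$. Then $6a=(0,1,2,3)$ and $6\rho=31$.

| Deleted reward | Remaining list | $6\rho_{-t}$ | $6(\rho-\rho_{-t})$ | $6s_i$ from (4) | $6s_i^{(\mathrm{loo}-1)}$ |
|---|---|---|---|---|---|
| 1 | $(2,4,7)$ | 18 | 13 | $0+2+4+7$ | 0 |
| 2 | $(1,4,7)$ | 18 | 13 | $2+4+7$ | 1 |
| 4 | $(1,2,7)$ | 16 | 15 | $8+7$ | 5 |
| 7 | $(1,2,4)$ | 10 | 21 | $21$ | 14 |

The fourth and fifth columns agree, as (7) asserts. The last column accumulates the weighted gaps $1\cdot1$, $2\cdot2$ and $3\cdot3$, as in (12).

## 6 Conclusions and Outlook

The PKPO transformation is the difference reward of a rank-weighted sum, and its unbiasedness is an instance of the baseline principle.

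The first equality in (7) holds for any real weights $a_j$. Under the same regularity, the rewards $a_ig_i+\sum_{j>i}(a_j-a_{j-1})g_j$ therefore give an unbiased estimator of $\nabla_\theta\,\mathbb E\sum_ja_jg_j$. For the order-statistic objectives of [3], it is thus enough to know rank weights that estimate the objective. A gradient estimator follows with no further counting.

## References

[1] C. Walder and D. Karkhanis. Pass@K policy optimization: Solving harder reinforcement learning problems. NeurIPS 2025. arXiv:2505.15201.

[2] F. Bagirov, M. Arkhipov, K. Sycheva, E. Glukhov and E. Bogomolov. The best of N worlds: Aligning reinforcement learning with best-of-N sampling via max@k optimisation. arXiv:2510.23393, 2025.

[3] P. Parmas et al. OrderGrad: Optimizing beyond the mean with order-statistic policy gradient estimation. arXiv:2606.06096, 2026.

[4] K. Zhang et al. RSPO: Risk-seeking policy optimization for pass@k and max@k metrics in large language models. arXiv:2508.01174, 2025.

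[5] S. Takashiro, S. Nishimori, P. Parmas et al. On advantage estimates for max@K policy gradients. arXiv:2606.06080, 2026.

[6] C. Thrampoulidis et al. Advantage shaping as surrogate reward maximization: Unifying pass@K policy gradients. arXiv:2510.23049, 2025.

[7] R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* 8, 229–256, 1992.

[8] J. M. Landwehr, N. C. Matalas and J. R. Wallis. Probability weighted moments compared with some traditional techniques in estimating Gumbel parameters and quantiles. *Water Resources Research* 15, 1055–1064, 1979.

[9] M. Chen et al. Evaluating large language models trained on code. arXiv:2107.03374, 2021.

[10] D. H. Wolpert and K. Tumer. Optimal payoff functions for members of collectives. *Advances in Complex Systems* 4, 265–279, 2001.

[11] A. Mnih and D. J. Rezende. Variational inference for Monte Carlo objectives. ICML 2016.

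[12] Y. Tang, K. Zheng, G. Synnaeve and R. Munos. Optimizing language models for inference time objectives using reinforcement learning. arXiv:2503.19595, 2025.

## A Additional Details and Proofs

### A.1 Regularity

We differentiate under the integral sign only in $\int p$ and $\mathbb E\rho$. The proof in [1] makes the same two interchanges.

Both are valid if, for $\theta$ near the point of interest, $p(x|\theta)$ and $\|\nabla_\theta p(x|\theta)\|$ are at most some $h(x)$ with $\int(1+|g|)\,h<\infty$. Indeed, $|\rho|\le\sum_t|g(x_t)|$, and the gradient of the joint density has norm at most $n\prod_t h(x_t)$. The product of these bounds is integrable, so the mean value theorem and dominated convergence apply.

This condition also gives the integrability assumed in Section 2. It holds for continuously differentiable policies on a finite action space, and for a Gaussian location family with bounded rewards.

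Zeros of $p$ cause no difficulty. At a zero, the nonnegative function $\theta\mapsto p(x|\theta)$ has a minimum, so its gradient vanishes. Setting the score to $0$ there makes $\nabla_\theta p=p\,\psi$ hold everywhere.

### A.2 Proof of Theorem 1

For binary rewards, $\mathrm{max}_g@k=\mathrm{pass@}k$, and $g_j=1$ exactly when $j>n-c$. The sum in (7) telescopes, giving $s_i=a_n$ if $g_i=1$ and $s_i=a_n-a_{n-c}$ if $g_i=0$. Since

$$
a_n=\frac kn\qquad\text{and}\qquad \frac{a_{n-c}}{a_n}=\binom{n-1-c}{k-1}\Big/\binom{n-1}{k-1},
$$

we have $s_{i(t)}=r_t$, and Theorem 2 applies. ∎
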